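# Towards a Short Proof of Differential Privacy for Irwin-Hall Charging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Households can mask their smart meter readings by (dis-)charging a battery at random. Laforet, Buchmann and Böhm have stated an explicit $(\epsilon,\delta)$-differential privacy guarantee for the sum of $n\ge2$ readings in one time interval, where the (dis-)charged amounts are independent and follow a generalized Irwin-Hall distribution on $[-a,a]$. We give a short, self-contained proof of this guarantee, with the same $\epsilon$ and $\delta$, for every sensitivity $\Delta q\ge a$. The proof rests on one observation: A household that joins with maximal consumption shifts the sum by a nonnegative random amount. The original argument assumes that a certain density ratio is monotone and considers maximal consumption only. Ours needs neither restriction. For $\Delta q<a$, a case omitted from the original proof, we show that the stated guarantee is false in general, and that it becomes valid if $\Delta q$ is replaced with $a$.

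## 1. INTRODUCTION

Smart meters report how much energy a household draws, often several times per hour. These reports help to operate the grid, but they also reveal what the residents do. A battery offers a remedy that leaves the meter accurate: Random (dis-)charging changes the consumption itself. Since a battery is finite, the noise it can produce is bounded.

Laforet, Buchmann and Böhm [10] have proposed to draw this noise from a generalized Irwin-Hall (GIH) distribution. Their main privacy theorem [10, Theorem 2] concerns the following setting.

**Scenario.** *In one time interval, each household consumes at most $\Delta q$ and adds independent GIH noise from $[-a,a]$. A central system receives the sum of the results. It should not learn whether a certain household has taken part.*

A household that leaves takes its noise with it. Thus, one has to compare two densities that differ in position and in shape. The proof in [10, Appendix C] cuts the output range into three parts and works through two chains of inequalities between events. It assumes, without proof, that the ratio of the two densities is monotone. It also fixes the consumption of the additional household at $\Delta q$, and it omits the case $\Delta q<a$.

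Our first contribution is a simpler and complete proof for $\Delta q\ge a$. In this range, maximal consumption plus noise is never negative. Averaging the defining inequality of a concave function over this nonnegative shift gives a single product inequality. Evaluating it at two points yields $\epsilon$ and $\delta$. The same inequality proves the log-concavity that it requires, and the overlap of two intervals settles all smaller consumptions. The proof uses neither the explicit GIH formula nor any external result beyond basic calculus.

Our second contribution is to show that the condition $\Delta q\ge a$ cannot be dropped. For every positive $\Delta q<a$, the statement in [10] fails for some values of its trade-off parameter. We give a valid replacement for this range.

## 2. RELATED WORK

### 2.1 Private Metering with Distributed Noise

Ács and Castelluccia [1] let the meters jointly generate Laplace noise, which is unbounded. Backes and Meiser [3] study differential privacy under the capacity and throughput limits of a battery. The work closest to ours is [10]. The model, the formulas for $\epsilon$ and $\delta$, and the idea of charging one tail of each distribution to $\delta$ come from there. We are not aware of another proof of its theorem.

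### 2.2 Privacy via Log-Concave Noise

Balle and Wang [4] characterize the privacy of Gaussian noise exactly. Vinterbo [13, Lemma 1] does so for symmetric log-concave noise on the line, using monotone likelihood ratios. Sommer et al. [12, Theorem 15] show that the largest shift is the worst one for symmetric noise that decreases away from zero. These results compare translates of one distribution, whereas our scenario has two different distributions. Expressing $\delta$ as the integral of a positive part is standard [5].

### 2.3 Inequalities for Unimodal Densities

Our three lemmas are classical, and we claim only their use here. Lemma 1 says that adding an independent nonnegative variable increases a log-concave variable in the likelihood ratio order, see Keilson and Sumita [9]. Lemma 2 is a special case of the preservation of log-concavity under convolution [8, 11]. Lemma 3 is a one-dimensional form of the level-set argument behind Anderson's inequality [2]. We prove all three in the appendix.

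## 3. FUNDAMENTALS

### 3.1 System Model

We fix integers $n\ge2$ and $k\ge1$ and a real number $a>0$.

**Definition 1** (GIH distribution [10])**.** *A GIH variable is the sum of $k$ independent variables that are uniform on $[-a/k,a/k]$. We write $f_m$ and $F_m$ for the density and the distribution function of the sum of $m$ independent GIH variables.*

The density $f_m$ is even, positive on $(-ma,ma)$ and zero outside of $[-ma,ma]$. In [10], it is called $f_{k,a,m}$ and is printed without the normalizing factor $k/(2a)$. This factor cancels in the formula for $\epsilon$.

The query $q$ returns the sum of the perturbed consumptions in one time interval. As in [10, Theorem 2], the households add independent GIH variables. We compare a data set of $n-1$ households to the same data set with one further household, whose consumption is any $d\in[0,\Delta q]$. The consumption common to both data sets translates both results equally, so we subtract it. The two results then have the densities

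$$f_{n-1}(y)\qquad\text{and}\qquad f_n(y-d).\tag{1}$$

### 3.2 Requirement

**Definition 2** ($(\epsilon,\delta)$-differential privacy [6])**.** *The query $q$ is $(\epsilon,\delta)$-differentially private if*

$$\int_S u\le e^\epsilon\int_S v+\delta$$

*for every measurable set $S$, every $d\in[0,\Delta q]$, and both ways of naming the two densities in (1) $u$ and $v$.*

Let $t_+=\max(t,0)$. Since $\int_S(u-e^\epsilon v)\le\int(u-e^\epsilon v)_+$, it suffices to bound the latter integral by $\delta$.

## 4. ACHIEVING DIFFERENTIAL PRIVACY

We first collect three facts on shifted densities. We then state the guarantee and turn to its limits. All proofs are in the appendix.

### 4.1 Insights on Shifted Densities

A density $p$ is *log-concave* if $\ln p$ is concave, where $\ln0=-\infty$. If $p$ is also even, then $p(y)$ is nonincreasing in $|y|$.

**Lemma 1.** *Let $p$ be a bounded log-concave density, let $T\ge0$ be a random variable, and let $g(y)=\mathbb E\,p(y-T)$. Then*

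$$g(y)\,p(z)\le p(y)\,g(z)\qquad\text{for all }y\le z.$$

In other words, a random shift to the right makes the ratio $p/g$ nonincreasing. Applying this to a uniform shift gives the next lemma.

**Lemma 2.** *Each density $f_m$ is log-concave.*

The last lemma reduces all consumptions to the largest one.

**Lemma 3.** *Let $\varphi,\psi\ge0$ be integrable, even and nonincreasing in $|y|$. Then $\int(\varphi(y)-\psi(y-d))_+\,\mathrm dy$ is nondecreasing in $|d|$.*

### 4.2 The Guarantee for GIH Charging

Let $w=(2n-1)a-\Delta q$. For a trade-off parameter $x\in(0,1]$, the quantities of [10, Theorem 2] are

$$\mathit{left}=\Delta q-na+\frac{xn}{2n-1}\,w,\qquad \mathit{right}=(n-1)a-\frac{x(n-1)}{2n-1}\,w,\tag{2}$$

$$\epsilon=\max\left(\ln\frac{f_{n-1}(\mathit{left})}{f_n(\mathit{left}-\Delta q)},\ \ln\frac{f_n(\mathit{right}-\Delta q)}{f_{n-1}(\mathit{right})}\right),\tag{3}$$

$$\delta=\max\bigl(F_{n-1}(\mathit{left}),\ 1-F_n(\mathit{right}-\Delta q)\bigr).\tag{4}$$

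If $w\le0$, then $\mathit{left}\ge(n-1)a$. Hence $\delta=1$, and there is nothing to prove.

**Theorem 1.** *Let $a\le\Delta q<(2n-1)a$ and $x\in(0,1]$. Then $q$ is $(\epsilon,\delta)$-differentially private with the values (3) and (4).*

The reason is as follows. With consumption $\Delta q$, the additional household contributes at least $\Delta q-a\ge0$. By Lemma 1, the first ratio in (3) therefore bounds the density ratio everywhere above $\mathit{left}$, and the second one bounds its reciprocal everywhere below $\mathit{right}$. The two tails that remain are those in (4).

Theorem 1 covers the range treated by the proof in [10] as well as the boundary case $\Delta q=a$. In particular, it covers all parameter settings in [10, Table 1].

### 4.3 The Case of Small Sensitivity

The statement in [10] does not restrict $\Delta q$, and its proof calls the case $\Delta q<a$ straightforward. However, the additional household can now push the sum beyond the former range on both sides, while (4) pays for one side only.

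**Theorem 2.** *For $\Delta q<a$, the values (3) and (4) do not guarantee differential privacy in general:*

1. *For all $n\ge2$, $k\ge1$ and $0<\Delta q<a$, and all sufficiently small $x$, no finite $\epsilon$ gives a valid guarantee together with (4).*
2. *For $n=2$, $k=8$, $a=4$, $x=1/2$ and all sufficiently small $\Delta q>0$, both logarithms in (3) are finite, and the guarantee fails.*

In Part 1, the first logarithm in (3) is $\ln0=-\infty$, and the second one is finite. Part 2 shows that excluding such values does not save the statement. There is a simple repair, though: A consumption below $a$ lies in $[0,a]$, so Theorem 1 applies with the bound $a$.

**Corollary 1.** *If $\Delta q<a$, then $q$ is $(\epsilon,\delta)$-differentially private for every $x\in(0,1]$, with $a$ in place of $\Delta q$ in $w$ and in (2)–(4).*

## 5. CONCLUSIONS

For one time interval and independent GIH noise, the guarantee of [10] holds whenever the sensitivity is at least the noise bound $a$. It follows from one inequality for concave functions and one comparison of intervals. The threshold $a$ is exact: For any smaller positive sensitivity, the original formulas fail for some values of $x$. Evaluating them at $\max(\Delta q,a)$ gives a valid guarantee.

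## APPENDIX

## A. PROOF OF LEMMA 1

*Proof.* Let $y\le z$ and $t\ge0$. The points $y$ and $z-t$ lie between $y-t$ and $z$, and both pairs have the same sum. Concavity of $\ln p$ thus gives $p(y-t)\,p(z)\le p(y)\,p(z-t)$. Set $t=T$ and take expectations. □

## B. PROOF OF LEMMA 2

*Proof.* Let $h=a/k$. The uniform density on $[-h,h]$ is even, bounded and log-concave. By induction, it suffices to show that these properties pass from a density $p$ to

$$r(y)=\frac1{2h}\int_{y-h}^{y+h}p.$$

Clearly, $r$ is even, bounded and Lipschitz, and $\{r>0\}$ is an open interval. We have $r(y)=\mathbb E\,p(y+h-T)$ with $T$ uniform on $[0,2h]$. By Lemma 1, $\rho(y)=p(y+h)/r(y)$ is nonincreasing on that interval. Since $p$ and $r$ are even, we have almost everywhere on it

$$(\ln r)'(y)=\frac{p(y+h)-p(y-h)}{2h\,r(y)}=\frac{\rho(y)-\rho(-y)}{2h}.$$

The right side is nonincreasing, and $\ln r$ is locally Lipschitz on the interval. Hence $\ln r$ is concave. □

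## C. PROOF OF LEMMA 3

*Proof.* For $s>0$, the sets $I_s=\{\varphi>s\}$ and $J_s=\{\psi>s\}$ are bounded intervals centered at zero, possibly empty. Slicing the area between the two graphs horizontally gives

$$\int(\varphi(y)-\psi(y-d))_+\,\mathrm dy=\int_0^\infty\operatorname{length}\bigl(I_s\setminus(J_s+d)\bigr)\,\mathrm ds.$$

The overlap of two intervals cannot grow when their centers move apart. Thus, the integrand on the right is nondecreasing in $|d|$. □

## D. PROOF OF THEOREM 1

*Proof.* Let $p=f_{n-1}$ and $g(y)=f_n(y-\Delta q)$. Because $\Delta q\ge a$, both are positive on the interval $(\Delta q-na,\,(n-1)a)$. This interval has length $w$, so it contains $\mathit{left}$ and $\mathit{right}$ by (2). Hence both logarithms in (3) are finite.

Let $Z$ be a GIH variable. Then $T=\Delta q+Z\ge0$ and $g(y)=\mathbb E\,p(y-T)$. By Lemmas 1 and 2,

$$p(y)\le\frac{p(\mathit{left})}{g(\mathit{left})}\,g(y)\le e^\epsilon g(y)\qquad\text{for }y\ge\mathit{left},$$

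$$g(y)\le\frac{g(\mathit{right})}{p(\mathit{right})}\,p(y)\le e^\epsilon p(y)\qquad\text{for }y\le\mathit{right}.$$

Now let $d\in[0,\Delta q]$. The densities $f_{n-1}$ and $f_n$ are even and log-concave. So Lemma 3, applied to $(f_{n-1},e^\epsilon f_n)$ with shift $d$ and to $(f_n,e^\epsilon f_{n-1})$ with shift $-d$, lets us replace $d$ with $\Delta q$:

$$\int\bigl(f_{n-1}(y)-e^\epsilon f_n(y-d)\bigr)_+\mathrm dy\le\int(p-e^\epsilon g)_+\le\int_{-\infty}^{\mathit{left}}p\le\delta,$$

$$\int\bigl(f_n(y-d)-e^\epsilon f_{n-1}(y)\bigr)_+\mathrm dy\le\int(g-e^\epsilon p)_+\le\int_{\mathit{right}}^{\infty}g\le\delta.$$

These are the two bounds required in Section 3.2. □

## E. PROOF OF THEOREM 2

*Proof.* We take $d=\Delta q$ and write $P_{n-1}$ and $P_n$ for the distributions with the densities (1).

**Part 1:** Let $S=\{y:|y|>(n-1)a\}$. Then $P_{n-1}(S)=0$ and

$$P_n(S)=\bigl[1-F_n((n-1)a-\Delta q)\bigr]+F_n(-(n-1)a-\Delta q).$$

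The last term is positive because $\Delta q<a$. As $x\to0$, we have $\mathit{left}\to\Delta q-na<-(n-1)a$ and $\mathit{right}\to(n-1)a$. Thus, $\delta$ tends to the term in brackets. For small $x$ and every finite $\epsilon$, it follows that $P_n(S)>\delta=e^\epsilon P_{n-1}(S)+\delta$.

**Part 2:** Here $\mathit{left}=-4+\frac23\Delta q$ and $\mathit{right}=2+\frac16\Delta q$. The densities $f_1$ and $f_2$ are continuous, with supports $[-4,4]$ and $[-8,8]$. All four density values in (3) are therefore positive for small $\Delta q>0$.

As $\Delta q\to0$, the first ratio in (3) and the first term in (4) tend to zero. By symmetry, $e^\epsilon\to f_2(-2)/f_1(-2)$ and $\delta\to F_2(-2)$. For $S=\{y:|y|>2\}$, we obtain

$$P_2(S)-e^\epsilon P_1(S)-\delta\ \longrightarrow\ f_2(-2)\left(\frac{F_2(-2)}{f_2(-2)}-2\,\frac{F_1(-2)}{f_1(-2)}\right).\tag{5}$$

The sum of $N$ independent uniform variables on $[0,1]$ has the distribution function $\frac1{N!}\sum_{0\le i<s}(-1)^i\binom Ni(s-i)^N$ at $s\in[0,N]$, see [7]. We evaluate this function and its derivative at $(N,s)=(8,2)$ and at $(N,s)=(16,6)$:

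$$2\,\frac{F_1(-2)}{f_1(-2)}=\frac{2\cdot248}{8\cdot120}<0.52<\frac{871\,112\,840\,368}{16\cdot102\,776\,998\,928}=\frac{F_2(-2)}{f_2(-2)}.$$

Hence the limit in (5) is positive, and Definition 2 is violated for all sufficiently small $\Delta q>0$. □
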